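# ON THE PRICE OF ADAPTATION BETWEEN NESTED REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the mean in Gaussian regression with known variance belongs to one of a nested family of convex models. We compare the supremum risk of a single estimator over each model with the exact minimax risk $R$ of that model. For summed squared error and unit variance, one estimator has excess risk at most $C\{(1+R)\log(2+R)\}^{1/2}$ on every model, however many models there are. Our main result is that the exponent $1/2$ cannot be lowered. For every $\epsilon>0$ and all large $R$ there are two nested convex models, in a sufficiently high dimension and with minimax risks at most $R$, such that every estimator has excess at least $R^{1/2-\epsilon}$ on one of them. For $L_p$ loss, $1\le p<\infty$, and models with negligible modulus of continuity, the worst-case factor lost in the leading constant is exactly Franchetti's constant $C_p$, which equals one only for $p=2$. The upper bounds are existence results.

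*Key words and phrases:* Nested models, nonparametric regression, exact minimax risk, adaptive estimator, convex parameter space, random binning.

## 1. Introduction and setup

Let $y_i=f(x_i)+\sigma z_i$, $i=1,\ldots,n$, where the $z_i$ are independent standard normal variables and $\sigma$ is known. Put $\mu_i=f(x_i)$ and rescale so that $\sigma=1$. A *model* is a nonempty convex set $\Theta\subset\mathbb R^n$, and a *chain* is a family of models, finite or infinite, which is totally ordered by inclusion. With $|\cdot|$ the Euclidean norm, the minimax risk is

$$R(\Theta)=\inf_T\sup_{\mu\in\Theta}E_\mu|T-\mu|^2 .$$

We do not divide by $n$, so the parametric rate corresponds to bounded $R$. The *excess* of an estimator $T$ on $\Theta$ is

$$\Delta(T,\Theta)=\sup_{\mu\in\Theta}E_\mu|T-\mu|^2-R(\Theta). \tag{1.1}$$

*Example 1.* The nonempty sublevel sets of any convex roughness measure form a chain. This covers Hölder, Besov and total variation balls of unknown radius, with or without convex shape restrictions. If $\Theta_2\subset\Theta_1$ are models, the sets $\{\mu\in\Theta_1:\operatorname{dist}(\mu,\Theta_2)\le\delta\}$, $\delta\ge0$, form a chain indexed by the misspecification of the smaller model.

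Blaker (1999) combined two linear estimators, suited to nested models, with a weight chosen by Mallows' $C_L$. He found that both rates survive and that estimating the weight adds only a term of parametric order. He closed by asking for the exact supremum risks, which can seldom be computed. He conjectured that they grow with the number of weights to be estimated, so that the asymptotic constant deteriorates.

We answer this question for optimal procedures and arbitrary chains, without computing any minimax risk. Under quadratic loss the constant does not deteriorate on models with $R\to\infty$, whatever the number of models (Theorem 1). There is a price at second order, however. In the worst case it is $R^{1/2+o(1)}$, and two models already force it (Theorem 3). Under $L_p$ loss with $p\ne2$ the constant itself can deteriorate. If the modulus of continuity is negligible, the worst-case factor is $C_p$, for two models as for infinitely many (Theorems 2 and 4). For $p\le2$ this condition holds whenever all rates are uniformly slower than parametric.

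Adaptation with exact constants is known for particular scales, such as ellipsoids (Efromovich and Pinsker (1984)) and Besov balls (Zhang (2005)). For projections and suitable affine estimators, the price of mimicking the best of $M$ is $O(\log M)$; see Leung and Barron (2006), Bellec (2018) and, for other forms of aggregation, Peng (2026). For ordered linear smoothers it is bounded (Bellec and Yang (2020)). One might therefore expect a bounded excess along every chain. Theorem 3 shows that this fails by a power of $R$.

For finitely many models, splitting the noise as in Nemirovski (2000) and then aggregating gives risk $(1+\epsilon)R+O(\epsilon^{-1}\log M)$. Part (ii) of Theorem 1 is thus essentially known, and Theorem 3 shows that this seemingly wasteful device has the optimal exponent. For other losses, Cai and Low (2005) characterized adaptive rates for linear functionals by a modulus of continuity. Juditsky and Nemirovski (2021) treated arbitrary seminorms and finitely many convex models, up to constants and a logarithmic increase in sample size. Those results concern rates rather than the leading constant.

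Throughout, $C$ and $c$ are positive absolute constants, and $C(q)$ depends only on $q$.

## 2. The adaptive estimator

Our estimators are limits of averages of rules designed for finitely supported priors. In this section $\|\cdot\|$ is any norm on $\mathbb R^n$, $1\le q<\infty$, and

$$r(\Theta)=\inf_T\sup_{\mu\in\Theta}(E_\mu\|T-\mu\|^q)^{1/q}.$$

The first lemma is a form of the minimax theorem.

LEMMA 1. *Let $\{\Theta_j\}$ be any family of subsets of $\mathbb R^n$ and let $g_j$ be real numbers. Suppose that $\inf_TE\|T-\mu\|^q\le Eg_J$ for every finitely supported law of $(J,\mu)$ with $\mu\in\Theta_J$. Then there is one estimator $T$ with $\sup_{\Theta_j}E_\mu\|T-\mu\|^q\le g_j$ for all $j$.*

PROOF. Take a dense sequence $(\mu^i,g^i)$ in the set $\{(\mu,g_j):\mu\in\Theta_j\}\subset\mathbb R^{n+1}$. The vectors in $\mathbb R^m$ which dominate the risk of some estimator at $\mu^1,\ldots,\mu^m$ form a convex, upward closed set. By separation and the hypothesis, there is an estimator $T_m$ with risk at most $g^i+1/m$ at $\mu^i$ for all $i\le m$.

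The sequence $T_m$ is bounded in $L^1(P_{\mu^1})$. By Komlós (1967), such a sequence has a subsequence whose arithmetic means converge almost everywhere, say to $T$. Deleting finitely many terms does not change the limit. Convexity and Fatou's lemma therefore show that $T$ has risk at most $g^i$ at each $\mu^i$. Risk functions are lower semicontinuous, again by Fatou's lemma, so the bound extends to all pairs. □

LEMMA 2. *If the noise level is raised from $1$ to $a\ge1$, then $r(\Theta)$ increases by at most the factor $a$, for every model $\Theta$.*

PROOF. Translate so that $0\in\Theta$. Then $\mu/a\in\Theta$ whenever $\mu\in\Theta$, and we may use $aT(y/a)$. □

For quadratic loss, the rule to which we apply Lemma 1 is the posterior mean. It is a hybrid of the posterior means of the separate models, with posterior probabilities as weights.

For other losses we use a different rule. Let $Y_t=t\mu+Z_t$, $0\le t\le1$, where $Z$ is a standard Brownian motion and $Y_1=y$. Given finitely supported priors $\pi_k$ on finitely many models $\Theta_k$, let $p_k$ be the marginal density of $y$ under $\pi_k$, and let $m_k(t)$ be the posterior mean given the path up to time $t$. For $0<\eta\le1/2$ put

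$$\bar m_k=\frac1\eta\int_{1-\eta}^1m_k(t)\,dt,\qquad \hat k=\arg\max_k\ r(\Theta_k)^{-2q-2}p_k(y). \tag{2.1}$$

The rule is $\bar m_{\hat k}$. Since $y$ is sufficient, averaging over the path given $y$ turns it into an ordinary estimator without increasing the risk. Averaging over time is borrowed from progressive mixtures; see Yang (2000). Convexity gives $\bar m_k\in\Theta_k$, and this will convert Euclidean bounds into bounds for the loss.

## 3. Properties of the adaptive estimator

We begin with quadratic loss. We use the identity of Guo *et al.* (2005): if $E|\mu|^2<\infty$ and $b(t)$ is the Bayes risk at noise variance $1/t$, then $\int_0^1b(t)\,dt=2I(\mu;y)$, where $I$ is mutual information.

LEMMA 3. *Let $(J,\mu)$ be finitely supported, with $\mu$ in the model $\Theta_J$ and $\lambda_j=P(J=j)>0$, $j=1,\ldots,M$. Let $1/2\ge\epsilon_1\ge\cdots\ge\epsilon_M>0$ and let $c_1,\ldots,c_M$ be real. Then the Bayes risk is at most*

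$$\sum_j\lambda_j\{(1+\epsilon_j)R(\Theta_j)+2c_j/\epsilon_j\}+2\sum_je^{-c_j}/\epsilon_j .$$

PROOF. Let $F_j(t)$ be $P(J\le j)$ times the Bayes risk given $J\le j$, at noise variance $1/t$, with $F_0=0$. Define $f_j(t)$ in the same way for the event $J=j$. Put $\gamma_j=F_j-F_{j-1}-f_j\ge0$.

By the identity above, $\int_0^1\gamma_j$ equals $2P(J\le j)$ times the mutual information between $y$ and $1\{J=j\}$, given $J\le j$. Bounding information by entropy,

$$\int_0^1\gamma_j(t)\,dt\le2\lambda_j\log(e/\lambda_j)\le2(\lambda_jc_j+e^{-c_j}).$$

Let $U$ be uniform on $[0,1]$ and put $t_j=1-U\epsilon_j$. Then $t_1\le\cdots\le t_M\le1$. Each $F_j$ is nonincreasing, so induction gives

$$F_M(1)\le F_M(t_M)\le\sum_j\{f_j(t_j)+\gamma_j(t_j)\}.$$

By Lemma 2, $f_j(t_j)\le\lambda_jR(\Theta_j)/t_j$. Now take expectations, using $Et_j^{-1}\le1+\epsilon_j$ and $E\gamma_j(t_j)\le\epsilon_j^{-1}\int_0^1\gamma_j$. □

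THEOREM 1. (i) *For every chain there is an estimator $T$ such that, for all $\Theta$ in the chain,*

$$\Delta(T,\Theta)\le C\{(1+R(\Theta))\log(2+R(\Theta))\}^{1/2}.$$

(ii) *For any $M\ge2$ models, nested or not, with minimax risks at most $R$, where $R\ge\log M$, there is an estimator with excess at most $C(R\log M)^{1/2}$ on each of them.*

PROOF. (i) Give $\Theta$ the level $k=\lfloor R(\Theta)^{1/2}\rfloor+1$. A finitely supported law involves finitely many models, and those of a common level can be replaced by the largest among them. Apply Lemma 3 to the levels that occur, with

$$\epsilon_k=\{\log(k+1)\}^{1/2}/(2k),\qquad c_k=3\log(k+1).$$

Since $\sum_{k\ge1}e^{-c_k}/\epsilon_k<\infty$, the Bayes risk is at most the prior mean of $k^2+Ck\{\log(k+1)\}^{1/2}$. Lemma 1 and the inequality $(k-1)^2\le R(\Theta)$ finish the proof.

(ii) Use Lemmas 3 and 1 with $c_j=\log M$ and $\epsilon_j=\frac12(R^{-1}\log M)^{1/2}$. □

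In particular, along any sequence of chains one estimator is asymptotically minimax, constant included, on all models whose minimax risk tends to infinity.

We turn to a general norm and exponent $q$. Define the centering constant

$$\kappa=\sup_\xi\frac{(E\|\xi-E\xi\|^q)^{1/q}}{(E\|\xi\|^q)^{1/q}}\le2,$$

where $\xi$ ranges over nonzero random vectors taking finitely many values. For a chain of models with positive minimax risks, let

$$\omega_\Theta(t)=\sup\{\|\mu-\nu\|:\mu,\nu\in\Theta,\ |\mu-\nu|\le t\},$$

$$W=\sup_{\Theta'\subseteq\Theta}\ \frac{\omega_\Theta\big(\{1+\log(r(\Theta)/r(\Theta'))\}^{1/2}\big)}{r(\Theta)} .$$

The last supremum is over members of the chain, including $\Theta'=\Theta$. By convexity, $\omega_\Theta(at)\le a\,\omega_\Theta(t)$ for $a\ge1$.

THEOREM 2. *If $W\le1$, there is an estimator $T$ such that, for all $\Theta$ in the chain,*

$$\sup_{\mu\in\Theta}(E_\mu\|T-\mu\|^q)^{1/q}\le\{\kappa+C(q)W^{2/5}\}\,r(\Theta).$$

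PROOF. Put $\eta=W^{2/5}/2$ and give $\Theta$ the level $\lceil\eta^{-1}\log r(\Theta)\rceil$. Fix a finitely supported law as in Lemma 1. Let $\Theta_k$ be the largest model of level $k$ that occurs, and put $r_k=r(\Theta_k)$. Let $\pi_k$ be the law of $\mu$ given level $k$, and write $P_k,E_k$ for probability and expectation under $\pi_k$. Note that $\Theta_i\subset\Theta_k$ for $i<k$. We use the rule (2.1).

Apply the definition of $\kappa$, conditionally on the path up to time $t$, to the error of an almost minimax estimator based on $Y_t/t$. With Lemma 2 this gives $(E_k\|m_k(t)-\mu\|^q)^{1/q}\le\kappa t^{-1/2}r_k$. Hence

$$(E_k\|\bar m_k-\mu\|^q)^{1/q}\le\kappa(1-\eta)^{-1/2}r_k. \tag{3.1}$$

Fix $i\ne k$, and let $Q=\int_0^1|m_i-m_k|^2dt$ and $s=1+|\log(r_i/r_k)|$. Under $P_k$ the innovation $Z'_t=Y_t-\int_0^tm_k$ is a Brownian motion, and Itô's formula gives

$$p_i(y)/p_k(y)=\exp\Big(\int_0^1\langle m_i-m_k,dZ'\rangle-Q/2\Big).$$

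The integrand is bounded, so $E_k[(p_i/p_k)^{1/2}e^{Q/8}]=1$. On $\{\hat k=i\}$ we have $p_i/p_k\ge(r_i/r_k)^{2q+2}$. Therefore

$$E_k[e^{Q/8};\hat k=i]\le(r_k/r_i)^{q+1}. \tag{3.2}$$

Both $\bar m_i$ and $\bar m_k$ lie in the larger of the two models, and $|\bar m_i-\bar m_k|^2\le Q/\eta$. By the definition of $W$,

$$\|\bar m_i-\bar m_k\|\le W\eta^{-1/2}\max(r_i,r_k)(1+Q/s)^{1/2}.$$

For $i>k$ use $(1+Q/s)^{q/2}\le C(q)e^{Q/8}$. For $i<k$ use $(1+Q/s)^{q/2}\le C(q)\{1+e^{Q/8-(q+2)s}\}$, which holds because $s\ge1$. In both cases (3.2) yields

$$E_k[\|\bar m_i-\bar m_k\|^q;\hat k=i]\le C(q)(W\eta^{-1/2}r_k)^q\{P_k(\hat k=i)+e^{1-s}\}.$$

Since $s-1\ge\eta(|i-k|-1)$, the terms in braces sum over $i$ to at most $C/\eta$. Together with (3.1),

$$(E_k\|\bar m_{\hat k}-\mu\|^q)^{1/q}\le\{\kappa(1-\eta)^{-1/2}+C(q)\eta^{-3/2}W\}\,r_k .$$

Finally, $r_k\le e^\eta r(\Theta)$ for every $\Theta$ of level $k$. Insert the value of $\eta$ and apply Lemma 1. □

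*Example 2.* Let $\|v\|_p=(n^{-1}\sum|v_i|^p)^{1/p}$ and $q=p$. Summing over coordinates shows that $\kappa$ is the centering constant $C_p$ for real random variables. It is known that $C_1=2$ and that, for $1<p<\infty$,

$$C_p=\max_{0\le\alpha\le1}\{\alpha^{p-1}+(1-\alpha)^{p-1}\}^{1/p}\{\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\}^{1-1/p};$$

see Franchetti (1990) and Shargorodsky and Sharia (2020). Thus $C_2=1$, $C_4\approx1.21$, and $C_p>1$ for $p\ne2$. The factor 2 also occurs in selecting densities under total variation loss (Bousquet *et al.* (2019)). For $p\le2$ we have $\omega_\Theta(t)\le t/\sqrt n$, and hence $W\le1/\{\sqrt n\inf_\Theta r(\Theta)\}$. In that case $W\to0$ as soon as $\sqrt n\inf_\Theta r(\Theta)\to\infty$.

## 4. An example for quadratic loss

We now show that the exponent in Theorem 1 is correct. The aim is a prior in dimension $N$ for which one bit of side information lowers the Bayes risk by almost $\sqrt N$. A random code at its decoding threshold has this property, but its risk changes so abruptly with the mean that much of the effect is lost on passing to a convex model. We therefore build the threshold in several stages, keeping the risk bounds Lipschitz with a constant not much larger than $\sqrt N$.

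Each stage uses random binning (Slepian and Wolf (1973)) and the leftover hash argument (Impagliazzo *et al.* (1989)); what we need of both is proved below. The jump in estimation error at the threshold of a good code is described by Peleg *et al.* (2007). The recursion is similar in spirit to polarization with large kernels (Guruswami *et al.* (2022)).

Call a continuous function $w$ on $[-1,1]^N$ a *profile*. For an observation $Y\sim N(\theta,I_N)$ put

$$V(w)=\inf_T\sup_{\theta\in[-1,1]^N}\{E_\theta|T-\theta|^2-w(\theta)\}=\sup_\pi\Big\{b(\pi)-\int w\,d\pi\Big\}. \tag{4.1}$$

Here $\pi$ ranges over finitely supported priors on the cube and $b(\pi)$ is the Bayes risk. Lemma 1, applied to singletons, proves the equality and shows that the infimum is attained.

For $G>0$, an *$(N,K,G)$-pair* consists of two $K$-Lipschitz profiles $w_0,w_1$ on $[-1,1]^N$ such that

$$V(w_0)\le0,\qquad V(w_1)\le0,\qquad V(w_0\wedge w_1)\ge G .$$

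Such profiles are nonnegative, so the estimator $0$ shows that $V(w_0\wedge w_1)\le N$.

The first lemma limits the damage done by using the wrong member of a pair.

LEMMA 4. *If $V(w_0)\le0$, $V(w_1)\le0$, $\eta>0$ and $H=16N^2/\eta^3$, then $V(w_0\wedge(w_1+H))\le\eta$.*

PROOF. Fix $\pi$. Let $J=1$ if $w_1(\theta)+H<w_0(\theta)$ and $J=0$ otherwise, and put $\lambda=P(J=1)$. Write $m=E(\theta\mid Y)$ and $m_J=E(\theta\mid Y,J)$. By hypothesis $E|\theta-m_J|^2\le Ew_J(\theta)$, so

$$b(\pi)-\int w_0\wedge(w_1+H)\,d\pi\le E|m_J-m|^2-\lambda H. \tag{4.2}$$

We may assume $0<\lambda<1$. The function $\ell(j,y)=-\log P(J=j\mid Y=y)$ has gradient $m-m_j$ in $y$. Gaussian integration by parts gives

$$E|m_J-m|^2=E\langle\theta,m_J-m\rangle=-E[\ell(J,Y)\langle\theta,Y-\theta\rangle]\le(NE\ell^2)^{1/2}.$$

For $0<u<1$ we have $u\log^2u+(1-u)\log^2(1-u)\le4\sqrt u$. Taking $u=P(J=1\mid Y)$ and using Jensen's inequality, $E\ell^2\le4\sqrt\lambda$. The right side of (4.2) is thus at most $2\sqrt N\lambda^{1/4}-\lambda H$. This is at most $\eta$ if $2\sqrt N\lambda^{1/4}\le\eta$, and it is negative otherwise. □

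The next lemma is the main step.

LEMMA 5. *Suppose an $(N,K,G)$-pair exists. Put $H=2^{13}N^2/G^3$ and $x=\log\{32(H+N)/G\}$. Then for every integer $B\ge x$ there is a*

$$\big(BN,\ K\sqrt B+BH,\ cG\sqrt{B/x}\,\big)\text{-pair}.$$

PROOF. Put $\eta=G/8$, $w=w_0\wedge w_1$ and $u_j=w_j\wedge(w_{1-j}+H)$ for $j=0,1$. The $u_j$ are $K$-Lipschitz and $|u_0-u_1|\le H$. By Lemma 4 there are estimators $\delta_j$ with risk at most $u_j+\eta$. Choose $\pi$ with $b(\pi)\ge\int w\,d\pi+G-\eta$. Label each $\theta$ by an index $J(\theta)$ for which $w_{J(\theta)}(\theta)=w(\theta)$. Then also $u_{J(\theta)}(\theta)=w(\theta)$.

Take $B$ independent copies $(\theta_i,J_i,Y_i)$, and write $\boldsymbol\theta,\mathbf J,\mathbf Y$ for the full vectors. Let $P(j\mid y)$ denote the posterior probability of a label in one block. The variables $\ell_i=-\log P(J_i\mid Y_i)$ are independent and nonnegative, and $P(\ell_i>t)\le2e^{-t}$. Put $h=(B-1)E\ell_1$. Since $1\le x\le B$, Bernstein's inequality gives an absolute constant $C_0\ge2$ such that, with $s=C_0\sqrt{Bx}\ge2x$,

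$$P\Big(\Big|\sum_{l\ne i}\ell_l-h\Big|>s\Big)\le e^{-x},\qquad i=1,\ldots,B. \tag{4.3}$$

Let $M_0=\lceil e^{h-2s}\rceil$ and $k=\lceil4s/\log2\rceil$. Let $f$ and $g$ be uniformly random maps from $\{0,1\}^B$ to $\{1,\ldots,M_0\}$ and to $\{0,1\}^k$, independent of each other and of the data. We show that the value $(f(\mathbf J),g(\mathbf J))$ reveals the labels, whereas $f(\mathbf J)$ alone is almost useless.

*Step 1: estimators given both values.* For each block $i$ form the list

$$\Lambda_i=\Big\{\mathbf j\in\{0,1\}^B:\prod_{l\ne i}P(j_l\mid Y_l)\ge e^{-h-s}\Big\}.$$

It has at most $2e^{h+s}$ members. For a possible value $v=(v_0,v_1)$ of $(f,g)$, let $\hat J_i^v$ be coordinate $i$ of the first member of $\Lambda_i$ which is mapped to $v$, and let it be $0$ if there is none. Estimate $\theta_i$ by $\delta_{\hat J_i^v}(Y_i)$.

Since $\hat J_i^v$ does not depend on $Y_i$, for fixed $f,g$ the risk at any $\boldsymbol\theta\in[-1,1]^{BN}$ is at most

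$$w^v(\boldsymbol\theta)=B\eta+\sum_{i=1}^B\sum_{j=0}^1P_{\boldsymbol\theta}(\hat J_i^v=j)\,u_j(\theta_i).$$

Hence $V(w^v)\le0$. The probability of any event is a $1$-Lipschitz function of a Gaussian mean, and $|u_0-u_1|\le H$. It follows that $w^v$ is Lipschitz with constant $K\sqrt B+BH$.

At the true value $v=(f(\mathbf J),g(\mathbf J))$, an error $\hat J_i^v\ne J_i$ requires either $\mathbf J\notin\Lambda_i$ or a collision with another member of $\Lambda_i$. By (4.3) and $M_02^k\ge e^{h+2s}$, it has probability at most $e^{-x}+2e^{-s}\le3e^{-x}$. Averaging over the prior and the maps,

$$Ew^{(f(\mathbf J),g(\mathbf J))}(\boldsymbol\theta)\le B\Big(\int w\,d\pi+\eta+3He^{-x}\Big). \tag{4.4}$$

*Step 2: the Bayes risk given the first value.* Fix $i$. Given $(\mathbf Y,\theta_i)$, the law of $\mathbf J$ has atoms of mass $\prod_{l\ne i}P(j_l\mid Y_l)$ at the points $\mathbf j$ with $j_i=J_i$. Call an atom light if its mass is at most $e^{s-h}$. By (4.3), the other atoms have expected total mass at most $e^{-x}$.

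The light mass which $f$ sends to a given value has the same mean for each value, and its variance is at most $e^{s-h}(M_0-1)/M_0^2$. The $M_0$ standard deviations therefore sum to at most

$$\{e^{s-h}(M_0-1)\}^{1/2}\le e^{-s/2}\le e^{-x}.$$

So replacing $f(\mathbf J)$ by an independent uniform variable changes the joint law of $(f,g,f(\mathbf J),\mathbf Y,\theta_i)$ by at most $2e^{-x}$ in total variation. After this replacement, no estimator of $\theta_i$ has Bayes risk below $b(\pi)$. Posterior means lie in the cube, where the loss is at most $4N$. Summing over $i$,

$$E\big|\boldsymbol\theta-E(\boldsymbol\theta\mid f,g,f(\mathbf J),\mathbf Y)\big|^2\ge B\{b(\pi)-8Ne^{-x}\}. \tag{4.5}$$

*Step 3: isolating one bit.* The right side of (4.5) exceeds that of (4.4) by at least

$$B\{G-2\eta-(3H+8N)e^{-x}\}\ge BG/2 .$$

Hence there are $f$, $g$ and $v_0$ for which the prior conditioned on $f(\mathbf J)=v_0$ shows, through (4.1), that

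$$V\Big(\min_{v_1}w^{(v_0,v_1)}\Big)\ge BG/2 .$$

Split the $2^k$ values of $v_1$ into two halves, keep the half whose minimum profile has the larger value of $V$, and repeat. After $k$ steps one profile is left, and it has $V\le0$. At some step, therefore, the minimum profiles $w',w''$ of the two halves satisfy

$$V(w'\wedge w'')\ge a+BG/(2k),\qquad a=\max\{V(w'),V(w'')\}.$$

Taking minima preserves Lipschitz constants, and $k\le C\sqrt{Bx}$. So $w'+a$ and $w''+a$ form the required pair. □

To pass from profiles to convex models, we attach to each support point of a prior a component which can be neither detected nor estimated. Mixing support points shortens this component, and that offsets the increase of the profile.

LEMMA 6. *Suppose an $(N,K,G)$-pair exists. Then for some $n$ there are compact models $\Theta_2\subset\Theta_1\subset\mathbb R^n$ with $R(\Theta_1)\le2N+4K\sqrt N$, and a finitely supported law of $(J,\mu)$ with $\mu\in\Theta_J$, whose Bayes risk is at least $ER(\Theta_J)+G/4$.*

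PROOF. Let $w=w_0\wedge w_1$ and $\Gamma=V(w)$, so that $G\le\Gamma\le N$. Choose $\pi$, with finite support $S$, such that $b(\pi)\ge\int w\,d\pi+7\Gamma/8$. Exchanging the profiles if necessary, assume that $S_0=\{\theta\in S:w_0(\theta)=w(\theta)\}$ has probability at least $1/2$.

Since $\Gamma>0$, the estimator $0$ shows that $\min w<N$. Hence $\max w\le N+2K\sqrt N$. Put

$$L=N+4K\sqrt N,\qquad e_\theta=L-w(\theta)\ge2K\sqrt N .$$

Let $\mathbb R^n$ be the orthogonal sum of $\mathbb R^N$ and copies $E_\theta$ of $\mathbb R^l$, one for each $\theta\in S$. Define

$$\Theta_1=\operatorname{conv}\{\theta+v:\theta\in S,\ v\in E_\theta,\ |v|^2\le e_\theta\},$$

and define $\Theta_2$ in the same way with $S_0$ in place of $S$.

A point of $\Theta_1$ has the form $\bar\theta+\sum\lambda_\theta v_\theta$, where $\bar\theta=\sum\lambda_\theta\theta$ is a convex combination. The second term has squared length at most $\sum\lambda_\theta^2e_\theta$. Since $|\bar\theta-\theta|\le2\sqrt N(1-\lambda_\theta)$, the Lipschitz property gives

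$$w(\bar\theta)\le\sum\lambda_\theta\{w(\theta)+e_\theta(1-\lambda_\theta)\}=L-\sum\lambda_\theta^2e_\theta .$$

Estimate $\bar\theta$ with risk at most $w(\bar\theta)+\Gamma$, and estimate the other coordinates by zero. The total risk is at most $L+\Gamma$. The same argument applies to $\Theta_2$, with $w_0$ in place of $w$ and $0$ in place of $\Gamma$. Thus

$$R(\Theta_1)\le L+\Gamma,\qquad R(\Theta_2)\le L. \tag{4.6}$$

Now draw $\theta$ from $\pi$, and give $v\in E_\theta$ independent symmetric coordinates $\pm a$, where $a^2=e_\theta/l$. Put $\mu=\theta+v$, with $J=2$ if $\theta\in S_0$ and $J=1$ otherwise. By (4.6), $ER(\Theta_J)\le L+\Gamma/2$.

Let $l\to\infty$. Given $\theta$, the last $n-N$ observations are independent of the first $N$, and their chi-squared divergence from pure noise is $\cosh^l(e_\theta/l)-1\to0$. The loss on the cube is bounded, so the Bayes risk for $\theta$ tends to $b(\pi)$.

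Even when $\theta$ is known, the posterior mean of $v$ has coordinates $a\tanh(ay_i)$. Its mean squared length is at most $la^4(1+a^2)\to0$. So the Bayes risk for $v$ is at least $Ee_\theta-o(1)$. The total Bayes risk is therefore at least $L+7\Gamma/8-o(1)$, which exceeds $L+3\Gamma/4$ for large $l$. □

THEOREM 3. *For every $\epsilon>0$ there is a constant $R_0$ with the following properties.*

(i) *For every $R\ge R_0$ there are a dimension $n$ and compact convex sets $\Theta_2\subset\Theta_1\subset\mathbb R^n$, with $R(\Theta_1)\le R$, such that every estimator $T$ satisfies*

$$\max\{\Delta(T,\Theta_1),\Delta(T,\Theta_2)\}\ge R^{1/2-\epsilon}.$$

(ii) *For every integer $k\ge1$ and $R\ge kR_0$ there are, in some dimension, $M=2^k$ compact convex sets, not necessarily nested, with minimax risks at most $R$, such that every estimator has excess at least $(Rk)^{1/2}(k/R)^\epsilon$ on one of them.*

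PROOF. Fix an integer $d>1/\epsilon$. We claim that for all large $B$ and $i=0,\ldots,d$ there is a

$$\big(B^i,\ (i+1)B^{i/2+1},\ B^{i/2}(\log B)^{-i-1}\big)\text{-pair}. \tag{4.7}$$

For $i=0$ take the profiles $(\theta+1)^2$ and $(\theta-1)^2$. They are $4$-Lipschitz and are the risks of constant estimators. Their minimum vanishes at $\pm1$, while the uniform prior on $\pm1$ has positive Bayes risk. So (4.7) holds for large $B$.

Suppose (4.7) holds for some $i<d$. In Lemma 5 we then have $H=2^{13}B^{i/2}(\log B)^{3i+3}$ and $x=O(\log B)$. For large $B$,

$$x\le B,\qquad BH\le B^{(i+1)/2+1},\qquad c/\sqrt x\ge1/\log B .$$

The lemma gives (4.7) for $i+1$, which proves the claim.

Apply Lemma 6 to the pair with $i=d$. We obtain $R(\Theta_1)\le(4d+6)B^{d+1}$, and a prior whose Bayes risk exceeds $ER(\Theta_J)$ by at least $\frac14B^{d/2}(\log B)^{-d-1}$. This is a lower bound on $E\Delta(T,\Theta_J)$ for every $T$. Take $B=\lfloor\{R/(4d+6)\}^{1/(d+1)}\rfloor$. Since $d/(2d+2)>1/2-\epsilon$, part (i) follows.

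For (ii), carry out this construction with $R/k$ in place of $R$, and form the products $\Theta_{j_1}\times\cdots\times\Theta_{j_k}$. The minimax risk of a product is at most the sum of the minimax risks. The Bayes risk of the product prior is the sum of the Bayes risks. The average excess is therefore at least $k(R/k)^{1/2-\epsilon}$. □

The two models in (i) need not have comparable risks. In Lemma 6, replace $\Theta_1$ by its product with a ball of squared radius $L'$ in $l$ further coordinates, and replace $\Theta_2$ by $\Theta_2\times\{0\}$. When $J=1$, put random signs of total squared length $L'$ in these coordinates. The upper bound on $ER(\Theta_J)$ and the limiting Bayes risk both rise by $P(J=1)L'$. The lower bound on the excess is unchanged, while $R(\Theta_2)/R(\Theta_1)$ can be made arbitrarily small.

## 5. An example for $L_p$ loss

The constant in Theorem 2 is sharp for the losses of Example 2.

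THEOREM 4. *Let $1\le p<\infty$ and $0<\kappa'<C_p$, and use the norm $\|\cdot\|_p$ with $q=p$. There are compact models $\Theta_2\subset\Theta_1\subset\mathbb R^n$ such that $r(\Theta_2)/r(\Theta_1)\to0$, $\sqrt n\,r(\Theta_2)\to\infty$ and $W\to0$ as $n\to\infty$, and such that*

$$\sup_{\Theta_2}(E_\mu\|T-\mu\|_p^p)^{1/p}=o(r(\Theta_1))\quad\text{implies}\quad\sup_{\Theta_1}(E_\mu\|T-\mu\|_p^p)^{1/p}\ge(\kappa'-o(1))\,r(\Theta_1).$$

PROOF. By the definition of $C_p$, there are a finitely valued real variable $\xi$ and a number $x$ with $E\xi=0$, $E|\xi|^p=1$ and $(E|\xi-x|^p)^{1/p}<1/\kappa'$. Put $A=\max|\xi|$, $a_1=n^{-1/3}$ and $a_2=a_1/\log n$, and define

$$\Theta_j=a_j\{v:\max_i|v_i|\le A,\ \|v-x\mathbf 1\|_p\le1/\kappa'\},\qquad j=1,2.$$

Since $|x|<1/\kappa'$, both sets contain $0$, so they are nested for $n\ge3$. A constant estimator gives $r(\Theta_j)\le a_j/\kappa'$.

Let $\mu=a_j(\xi_1,\ldots,\xi_n)$, with independent copies of $\xi$. Then $P(\mu\in\Theta_j)\to1$, and $\|\mu\|_p/a_j\to1$ in probability. The chi-squared divergence of the marginal law of $y$ from $P_0$ is

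$$(Ee^{a_j^2\xi_1\xi_2})^n-1\le e^{na_j^4A^4/2}-1\to0 .$$

Suppose $(E_0\|T\|_p^p)^{1/p}=o(a_j)$. Then $\|T\|_p/a_j\to0$ in probability under this prior as well, and consequently

$$\sup_{\Theta_j}(E_\mu\|T-\mu\|_p^p)^{1/p}\ge(1-o(1))a_j .$$

Applied along subsequences, this shows that $r(\Theta_j)$ is of exact order $a_j$. With $j=1$ it proves the stated implication.

It remains to check $W$. We have $\omega_{\Theta_j}(t)\le t/\sqrt n$ for $p\le2$, and $\omega_{\Theta_j}(t)\le(2Aa_j)^{1-2/p}(t/\sqrt n)^{2/p}$ for $p>2$. Only values $t^2=O(\log\log n)$ enter $W$, and $a_j\sqrt n\ge n^{1/6}/\log n$. Hence $W\to0$. □

For optimal procedures, then, the number of nested models affects neither the worst-case constant in Theorems 2 and 4 nor the worst-case second-order exponent under quadratic loss. Without nesting it does matter, and the second parts of Theorems 1 and 3 determine the effect up to the factor $(R/\log M)^\epsilon$.

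Some questions remain open. Our quadratic bounds for chains differ by a factor $R^{o(1)}$, so a logarithmic dependence on the number of nested models is not excluded. The models of Section 4 are artificial and of very high dimension, and for familiar scales the excess can be much smaller. We have used Gaussian errors and known variance throughout, and Lemma 1 does not supply a practical algorithm.
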